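\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ch}{\mathrm{co}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\arccot}{\operatorname{arccot}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Kk}{\mathcal{K}_k}
\newcommand{\eps}{\varepsilon}
\newcommand{\er}{\varepsilon^{\mathrm{rob}}}

\begin{document}

\title{Sharp limits of the kernel trick for classical and robust SVM in $L^p$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how accurately the margin of a training set in the unit ball of $L^p$ is determined by the metric relations among $k$ data points at a time. Let $s=\min(p,2)$. Sampling support vectors gives accuracy $k^{-(1-1/s)}$. When $p$ is not an even integer, we show that the optimal accuracy is the square of this rate, and we construct a kernel of order $k$ that attains it. For $p<2$, these relations do not even decide separability: there are $O(k^2)$ vectors with sum zero that cannot be told apart, $k$ at a time, from vectors dominating the unit vector basis of $\ell^p$. For $p\geq2$, triples decide separability. Furthermore, we show that the quadratic gain disappears for robust SVM. There the sampling rate is optimal for every $p$, even in a Hilbert space with a single uncertain observation.
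\end{abstract}

\section{Introduction}

Support vector machines (SVM) \cite{Vap} owe much of their practical value to the kernel trick. When the data lie in a Hilbert space, the margin can be computed from the Gram matrix. It is thus enough to know the geometry of the data two points at a time, however large the training set is.

Several works have carried parts of this theory to Banach spaces. Der and Lee \cite{DerLee} proved a Representer Theorem for maximum margin classification. Sbihi and Couellan \cite{SbiCou} extended it, along with the geometric duality of \cite{BenBre}, to robust SVM, where each observation is only known to belong to an uncertainty set. These theorems reduce the problem to the metric relations between the data. However, the relations in question are the norms of linear combinations of \emph{all} the data points. We ask how far the theorems can be improved by using only relations among $k$ points at a time.

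Two answers are available for data in $L^p$. When $p$ is an even integer, the tensor kernels of Salzo, Suykens and Rosasco \cite{SalSuy,SalSuyRos} give an exact kernel trick with $k=p$. For general $p$, Maurey's sampling argument \cite{Pis} shows that $k$ support vectors determine the margin up to $O(k^{-(1-1/s)})$, where $s=\min(p,2)$. Maurey's rate is known to be optimal for approximation by sparse convex combinations \cite{MirEtAl,IvaKad}. These lower bounds do not settle our question, since a kernel method combines the information from all subsets of size $k$.

The main contribution of this study is to find the optimal accuracy for every $1\leq p<\infty$, up to constants depending only on $p$:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $1\leq p<2$ & $p>2$, not even & $p$ even\\ \hline
classical SVM & $k^{-2(1-1/p)}$ & $k^{-1}$ & $0$ for $k\geq p$ (known)\\
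robust SVM & $k^{-(1-1/p)}$ & $k^{-1/2}$ & $k^{-1/2}$
\end{tabular}
\end{center}
Section \ref{detour} constructs an estimator of $|\E\xi|^p$ with very small bias. It uses the unitary operator that Kothari and O'Donnell \cite{KotODo} introduced for quantum mean estimation, read as a polynomial in the manner of \cite{BeaEtAl}. The first two exponents in the table are those found by Heinrich \cite{Hei} for quantum summation, although no quantum computation occurs in our problem. Section \ref{representer} turns the estimator into a kernel of order $k$, and Section \ref{lower} gives matching examples. Robust SVM is treated in Section \ref{robust}. Finally, Section \ref{nonsep} shows that separability is decided at a bounded order exactly when $p\geq2$, and extends the rates to soft margins.

\section{Problem statement}\label{statement}

Let $X$ be a real Banach space. An \emph{uncertain sample} is a finite family $(K_i,y_i)_{i=1,\dots,m}$, where the $K_i$ are nonempty convex weakly compact subsets of the closed unit ball of $X$, and $y_i\in\{-1,1\}$. We assume that both sets $I_\pm=\{i:y_i=\pm1\}$ are nonempty. The sample is \emph{exact} if each $K_i$ is a single point $x_i$. The robust SVM problem of \cite{SbiCou} is
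$$
\mathrm{(R\mbox{-}SVM)}\qquad
\begin{array}{ll}
\displaystyle\min_{w\in X^*,\ b\in\R} & \frac12\|w\|^2\\
\mathrm{s.t.} & \displaystyle\min_{x_i\in K_i}y_i(\langle x_i,w\rangle+b)\geq1,\quad i=1,\dots,m.
\end{array}
$$
For exact samples this is the classical SVM. Let $K_\pm=\ch\big(\bigcup_{i\in I_\pm}K_i\big)$, and let $\Lambda$ be the set of $\lambda\in\R^m_+$ with $\sum_{I_+}\lambda_i=\sum_{I_-}\lambda_i=\frac12$. The \emph{margin} of the sample is
\begin{equation}\label{margin}
\gamma=\tfrac12\dist(K_+,K_-)=\min\Big\{\Big\|\sum_{i=1}^m\lambda_iy_ix_i\Big\|:\ \lambda\in\Lambda,\ x_i\in K_i\Big\}.
\end{equation}
The sample is \emph{separable} if $\gamma>0$. In that case $\gamma=1/\|\overline w\|$ for any solution $(\overline w,\overline b)$ of (R-SVM) \cite{SbiCou}.

Two samples $(K_i,y_i)$ and $(K_i',y_i)$ are \emph{$k$-congruent} if, for each set $S$ of at most $k$ indices, there is a linear isometry
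$$
T_S:\ \mathrm{span}\bigcup_{i\in S}K_i\longrightarrow\mathrm{span}\bigcup_{i\in S}K_i'\qquad\mbox{with } T_SK_i=K_i'\mbox{ for all } i\in S.
$$
For exact samples this means that
\begin{equation}\label{congr}
\Big\|\sum_i a_ix_i\Big\|=\Big\|\sum_i a_ix_i'\Big\|\quad\mbox{whenever $a\in\R^m$ has at most $k$ nonzero entries.}
\end{equation}
We also call two unlabelled families of vectors $k$-congruent when (\ref{congr}) holds. In a Hilbert space, $2$-congruence of such families is equality of their Gram matrices.

Let $\eps_k(X)$ be the supremum of $|\gamma-\gamma'|$ over all pairs of $k$-congruent exact samples in $X$, of any size. Define $\er_k(X)$ in the same way with uncertain samples. Any rule that estimates the margin from the congruence classes of the subsamples of size at most $k$ has worst case error at least $\eps_k(X)/2$, or $\er_k(X)/2$ in the robust case. The rule returning the midpoint of the possible margins attains this error.

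From now on $1\leq p<\infty$, $L^p=L^p[0,1]$ and $s=\min(p,2)$. We recall that $L^p$ has type $s$ and contains isometric copies of $\ell^p$ and $\ell^2$. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line.

\section{A mean estimation detour}\label{detour}

In this section $\xi$ is a real random variable taking finitely many values, $\mu=\E\xi$, and $\xi_1,\xi_2,\dots$ are independent copies of $\xi$. We look for a homogeneous function of $\xi_1,\dots,\xi_k$ whose expectation is close to $|\mu|^p$. Its variance will play no role.

For an integer $n\geq2$, define from the Fej\'er kernel the even functions
$$
f_n(\theta)=1-\left(\frac{\sin(n\theta/2)}{n\sin(\theta/2)}\right)^2=1-\sum_{|j|<n}\frac{n-|j|}{n^2}\cos j\theta,\qquad \psi_n(t)=f_n(2\arctan t).
$$
Both take values in $[0,1]$. The function $\arccot$ is taken with values in $(0,\pi)$.

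\begin{lemma}\label{lem-fejer}
\begin{enumerate}
\item We have $\psi_n(t)\leq n^2t^2$ and $|\psi_n'(t)|\leq2n$ for all $t$, and $\psi_n(t)\geq\frac12$ for $|t|\geq2/n$.
\item For $\mu\neq0$, the function $g(y)=f_n(2\arccot(y/\mu))$ satisfies
$$
|g(y)-\psi_n(\mu)-g'(1)(y-1)|\leq52(y-1)^2,\qquad\forall y\in\R.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
Write $f_n(2\alpha)=1-D(\alpha)^2$, where
$$
D(\alpha)=\frac{\sin n\alpha}{n\sin\alpha}=\frac1n\sum_{j=0}^{n-1}\cos\big((n-1-2j)\alpha\big).
$$
Then $|D|\leq1$, $|D'|\leq n$ and $1-D(\alpha)\leq n^2\alpha^2/2$. For $\alpha=\arctan t\neq0$ we also have $D(\alpha)^2\leq n^{-2}(1+t^{-2})$. The first item follows.

Differentiating $D\sin\alpha=\frac1n\sin n\alpha$ once gives $|D'\sin\alpha|\leq2$. Differentiating twice and multiplying by $D\sin\alpha$ gives
$$
DD''\sin^2\alpha=-2DD'\sin\alpha\cos\alpha+D^2\sin^2\alpha-\sin^2n\alpha,
$$
which is at most $5$ in absolute value. Hence $|(D^2)'\sin\alpha|\leq4$ and $|(D^2)''\sin^2\alpha|\leq18$. For $y\neq0$, the function $\alpha(y)=\arccot(y/\mu)$ satisfies
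$$
\alpha'=-\frac{\sin\alpha\cos\alpha}{y},\qquad \alpha''=\frac{(1+\cos2\alpha)\sin\alpha\cos\alpha}{y^2}.
$$
Therefore $|g'(y)|\leq4/|y|$ and $|g''(y)|\leq26/y^2$. Moreover $g(1)=\psi_n(\mu)$, because $f_n$ is $2\pi$-periodic. If $|y-1|\leq\frac12$, the second item follows from Taylor's formula. Otherwise its left-hand side is at most $1+4|y-1|\leq12(y-1)^2$.
\end{proof}

The next result estimates $\psi_n(\mu)$, which varies on the scale $1/n$, from only $n$ copies of $\xi$. The operator $U$ in its proof, and the use of the test vector $1-\ii\xi$ to locate its eigenvalues, come from \cite{KotODo}.

\begin{proposition}\label{prop-h}
For each $n\geq2$ there are a constant $B_n$ and a continuous even function $h_n:\R^n\to\R$, with $|h_n(u)|\leq B_n\min(1,\|u\|_2^2)$, such that for every $\xi$ the number $F_n(\xi)=\E h_n(\xi_1,\dots,\xi_n)$ belongs to $[0,1]$ and satisfies
\begin{equation}\label{bias}
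|F_n(\xi)-\psi_n(\mu)|\leq52\,\E\min(\xi^2,n|\xi|).
\end{equation}
\end{proposition}

\begin{proof}
We work in the finite-dimensional complex Hilbert space of functions of $\xi$, with inner product $(v,v')=\E\,v\overline{v'}$. Let $\one$ be the constant function and $\Pi v=(\E v)\one$. Let $Z$ be multiplication by $\zeta(\xi)$, where $\zeta(t)=(1+\ii t)/(1-\ii t)$. The operator
$$
U=(2\Pi-I)Z
$$
is unitary. For $\vartheta\in[0,2\pi)$, let $P_\vartheta$ be the orthogonal projection onto $\ker(U-e^{\ii\vartheta}I)$. Let $\theta$ be a random variable equal to $\vartheta$ with probability $\|P_\vartheta\one\|^2$. We set $F_n(\xi)=\E f_n(\theta)\in[0,1]$.

Let us first construct $h_n$. Since $2\Pi-I$ is self-adjoint and fixes $\one$, its leftmost occurrence in $(U^j\one,\one)$ can be dropped. Expanding the other $j-1$ occurrences gives, for $1\leq j<n$,
$$
\E e^{\ii j\theta}=(U^j\one,\one)=\E\,b_j(\xi_1,\dots,\xi_n),
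$$
where
$$
b_j(u)=\sum_{l=1}^j2^{l-1}(-1)^{j-l}\sum_{\substack{j_1+\dots+j_l=j\\ j_1,\dots,j_l\geq1}}\zeta(u_1)^{j_1}\cdots\zeta(u_l)^{j_l}.
$$
We may therefore take $h_n=1-\frac1n-\frac2{n^2}\sum_{j=1}^{n-1}(n-j)\,\mathrm{Re}\,b_j$, which does not depend on the law of $\xi$. This function is smooth and bounded. It is even because $\zeta(-t)=\overline{\zeta(t)}$, and the case $\xi=0$ gives $h_n(0)=f_n(0)=0$. The stated bound on $h_n$ follows.

We next show that
\begin{equation}\label{varbound}
|F_n(\xi)-\psi_n(\mu)|\leq52\,\Var\,\xi.
\end{equation}
Replacing $\xi$ by $\xi+t$ and letting $t\to0$ if necessary, we may assume that $\mu\neq0$. For $v=1-\ii\xi$ we have $Zv=1+\ii\xi$, so $Uv=v+2\ii\mu\one$. Thus
$$
(e^{\ii\vartheta}-1)P_\vartheta v=2\ii\mu P_\vartheta\one.
$$
In particular $P_0\one=0$. As $2\ii/(e^{\ii\vartheta}-1)=\cot(\vartheta/2)-\ii$, the vector $v_0=v+\ii\mu\one=1-\ii(\xi-\mu)$ satisfies $P_\vartheta v_0=\mu\cot(\vartheta/2)P_\vartheta\one$ for $\vartheta\neq0$. Consequently $Y=\mu\cot(\theta/2)$ satisfies
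$$
\E Y=(v_0,\one)=1,\qquad \E Y^2\leq\|v_0\|^2=1+\Var\,\xi.
$$
Since $f_n(\theta)=g(Y)$, taking expectations in the second item of Lemma \ref{lem-fejer} proves (\ref{varbound}).

It remains to truncate. Let $\tilde\xi=\xi1_{\{|\xi|\leq n\}}$ and $q=\mathbb P(|\xi|>n)$. We claim that
$$
|F_n(\xi)-F_n(\tilde\xi)|\leq2n^2q.
$$
This is clear if $q\in\{0,1\}$. Otherwise let $\nu_0$ and $\nu_1$ be the laws of $\xi$ conditioned on $|\xi|\leq n$ and on $|\xi|>n$, and regard $F_n$ as a function of the law. For any finitely supported law $\nu$, the map $t\mapsto F_n((1-t)\nu_0+t\nu)$ is a polynomial of degree at most $n$ sending $[0,1]$ into $[0,1]$. By Markov's inequality for polynomials, it is $n^2$-Lipschitz on $[0,1]$. Comparing $t=0$ with $t=q$, first for $\nu=\nu_1$ and then for the Dirac mass at $0$, proves the claim.

Now $2n^2q\leq2n\,\E|\xi-\tilde\xi|$, and $|\psi_n(\mu)-\psi_n(\E\tilde\xi)|\leq2n\,\E|\xi-\tilde\xi|$ by Lemma \ref{lem-fejer}. Applying (\ref{varbound}) to $\tilde\xi$, we bound the left-hand side of (\ref{bias}) by $52\,\E\tilde\xi^2+4n\,\E|\xi-\tilde\xi|$. This is at most its right-hand side.
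\end{proof}

Integrating over all scales makes the estimator homogeneous.

\begin{proposition}\label{prop-kappa}
Let $p\neq2$, $r=\lfloor p/2\rfloor+1$ and $n\geq2$. There is a continuous function $\kappa:\R^{rn}\to\R$, with $\kappa(tu)=|t|^p\kappa(u)$ for all $t\in\R$, such that for every $\xi$, writing $\sigma=(\E|\xi|^p)^{1/p}$,
$$
\big|\E\kappa(\xi_1,\dots,\xi_{rn})-|\mu|^p\big|\leq
\begin{cases}
Cn^{-1}(\E\xi^2)^{1/2}&\mbox{if } p=1,\\
Cn^{2-2p}\sigma^p&\mbox{if } 1<p<2,\\
C\big(n^{-2}\sigma^2|\mu|^{p-2}+n^{-p}\sigma^p\big)&\mbox{if } p>2.
\end{cases}
$$
\end{proposition}

\begin{proof}
Split $u\in\R^{rn}$ into blocks $u^{(1)},\dots,u^{(r)}\in\R^n$ and set
$$
J=\int_0^\infty\psi_n(t)^r\frac{dt}{t^{1+p}},\qquad
\kappa(u)=\frac1J\int_0^\infty\prod_{j=1}^rh_n(tu^{(j)})\frac{dt}{t^{1+p}}.
$$
Both integrals converge because $2r>p$. The function $\kappa$ has the required homogeneity, and it is continuous by dominated convergence. Lemma \ref{lem-fejer} gives $J\geq cn^p$. Moreover
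\begin{equation}\label{scales}
\E\kappa(\xi_1,\dots,\xi_{rn})-|\mu|^p=\frac1J\int_0^\infty\big(F_n(t\xi)^r-\psi_n(t\mu)^r\big)\frac{dt}{t^{1+p}}.
\end{equation}
Put $e(t)=|F_n(t\xi)-\psi_n(t\mu)|$. By Proposition \ref{prop-h}, $e(t)\leq\min(1,52t^2\E\xi^2)$. For $p=1$ we have $r=1$, and integrating this bound gives the result.

For $1<p<2$ we again have $r=1$. The result follows from (\ref{bias}) and the identity
$$
\int_0^\infty\min(t^2a^2,nt|a|)\frac{dt}{t^{1+p}}=\Big(\frac1{2-p}+\frac1{p-1}\Big)n^{2-p}|a|^p.
$$

For $p>2$ we have $\E\xi^2\leq\sigma^2$, so that
\begin{align*}
|F_n(t\xi)^r-\psi_n(t\mu)^r|&\leq r\,e(t)\big(\psi_n(t\mu)+e(t)\big)^{r-1}\\
&\leq Ct^2\sigma^2\min(1,nt|\mu|)^{2r-2}+C\min(1,t\sigma)^{2r}.
\end{align*}
Since $2<p<2r$, the integral in (\ref{scales}) is at most $C\sigma^2(n|\mu|)^{p-2}+C\sigma^p$ in absolute value. Dividing by $J$ ends the proof.
\end{proof}

\section{A Representer theorem of finite order}\label{representer}

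To pass from the estimator to metric relations, we use the following uniqueness theorem \cite{Kan,Ney}, which is a form of the equimeasurability theorem of Plotkin and Rudin \cite{Rud}.
\begin{quote}
\emph{If $p>0$ is not an even integer, a finite even Borel measure $\nu$ on the Euclidean unit sphere of $\R^k$ is determined by the function $\R^k\ni a\mapsto\int|a\cdot u|^p\,d\nu(u)$.}
\end{quote}

\begin{theorem}\label{thm-kernel}
Let $p>1$ not be an even integer and let $k\geq1$. There is a kernel $\Kk:(L^p)^k\to\R$ with the following properties.
\begin{enumerate}
\item The number $\Kk(z_1,\dots,z_k)$ depends only on the function $\R^k\ni a\mapsto\|\sum_ja_jz_j\|$.
\item For any $m$, any $z_1,\dots,z_m$ in the unit ball of $L^p$ and any probability vector $\lambda\in\R^m_+$, the polynomial
$$
Q(\lambda)=\sum_{i_1,\dots,i_k=1}^m\lambda_{i_1}\cdots\lambda_{i_k}\,\Kk(z_{i_1},\dots,z_{i_k})
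$$
satisfies
$$
\left|\ \Big\|\sum_{i=1}^m\lambda_iz_i\Big\|-\max(Q(\lambda),0)^{1/p}\right|\leq Ck^{-2(1-1/s)}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r=\lfloor p/2\rfloor+1$. If $k<2r$, take $\Kk=0$ and $C$ large enough. Otherwise apply Proposition \ref{prop-kappa} with $n=\lfloor k/r\rfloor\geq k/(2r)$. Regard $\kappa$ as a function on $\R^k$ that ignores the last $k-rn$ variables, and set
$$
\Kk(z_1,\dots,z_k)=\int_0^1\kappa(z_1(\omega),\dots,z_k(\omega))\,d\omega.
$$
The integral is finite since $\kappa$ is continuous and $p$-homogeneous.

Write $z=(z_1,\dots,z_k)$. Let $\nu$ be the even part of the image of the measure $\|z(\omega)\|_2^p\,d\omega$ under $\omega\mapsto z(\omega)/\|z(\omega)\|_2$. Then $\|\sum_ja_jz_j\|^p=\int|a\cdot u|^p\,d\nu(u)$ and $\Kk(z)=\int\kappa\,d\nu$. The first item follows from the uniqueness theorem.

For the second item, put $x=\sum_i\lambda_iz_i$ and $N=\max(Q(\lambda),0)^{1/p}$. For each $\omega$, let $\xi=z_i(\omega)$, where the index $i$ is drawn according to $\lambda$. Its mean is $x(\omega)$, and its $p$-th absolute moment $\sigma(\omega)^p$ has integral at most $1$. The integral over $\omega$ of $\E\kappa(\xi_1,\dots,\xi_k)$ is $Q(\lambda)$. We integrate the bound of Proposition \ref{prop-kappa}, using H\"older's inequality when $p>2$. Replacing $Q(\lambda)$ by its positive part does not increase the error, so
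$$
\big|\|x\|^p-N^p\big|\leq
\begin{cases}
Ck^{2-2p}&\mbox{if } p<2,\\
C(k^{-2}\|x\|^{p-2}+k^{-p})&\mbox{if } p>2.
\end{cases}
$$
If $p<2$, we conclude with $|\|x\|-N|^p\leq|\|x\|^p-N^p|$. If $p>2$, let $M=\max(\|x\|,N)$. There is nothing to prove when $M\leq1/k$. When $M>1/k$,
$$
\big|\|x\|-N\big|\leq M^{1-p}\big|\|x\|^p-N^p\big|\leq C(k^{-2}M^{-1}+k^{-p}M^{1-p})\leq2C/k.\qedhere
$$
\end{proof}

Taking $z_i=y_ix_i$ and minimizing over $\Lambda$, we obtain the following consequence. Note that two $k$-congruent exact samples have the same polynomial $Q$.

\begin{corollary}\label{cor-upper}
Let $p>1$ not be an even integer. For an exact sample in $L^p$, every minimizer of $Q$ over $\Lambda$ solves the dual problem (\ref{margin}) within $Ck^{-2(1-1/s)}$. Moreover $\eps_k(L^p)\leq Ck^{-2(1-1/s)}$.
\end{corollary}

The last bound also holds for $p=1$, since margins lie in $[0,1]$.

\section{Congruent samples with different margins}\label{lower}

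We now show that no use of the relations of order $k$, linear or not, improves on Corollary \ref{cor-upper}. Call a family $z_1,\dots,z_m$ \emph{symmetric} if $\|\sum_ia_iz_i\|$ is invariant under permutations of the coefficients. With such a family in the unit ball we associate the exact sample made of the $2m$ observations $(z_i,1)$ and $(-z_i,-1)$. Here $\frac12(K_+-K_-)=\ch\{z_1,\dots,z_m\}$. A convex symmetric function on the simplex is minimal at the barycentre, so the margin is
\begin{equation}\label{symmargin}
\gamma=\Big\|\frac1m\sum_{i=1}^mz_i\Big\|.
\end{equation}
Two $k$-congruent families give $k$-congruent samples.

\begin{theorem}\label{thm-small}
There is an absolute constant $c_0>0$ with the following property. For each $1\leq p<2$ there is an integer $L$ such that, for every $k\geq2$ and $m=Lk^2$, the unit ball of $\ell^p$ contains two $k$-congruent symmetric families $(z_i)_{i\leq m}$ and $(z_i')_{i\leq m}$ with
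$$
\Big\|\sum_{i=1}^ma_iz_i\Big\|\geq c_0\Big(\sum_{i=1}^m|a_i|^p\Big)^{1/p}\quad\forall a\in\R^m,\qquad\mbox{and}\qquad\sum_{i=1}^mz_i'=0.
$$
The associated samples have margins $\gamma\geq c_0(Lk^2)^{-(1-1/p)}$ and $\gamma'=0$.
\end{theorem}

\begin{theorem}\label{thm-large}
Let $p>2$ not be an even integer and let $0<\eta<1$. There is $c(p,\eta)>0$ such that, for every $k\geq1$, the space $\ell^p$ contains two $k$-congruent exact samples with margins $\gamma\geq c(p,\eta)/k$ and $\gamma'\leq\eta\gamma$.
\end{theorem}

Since $\eps_k$ is nonincreasing in $k$, these theorems and Corollary \ref{cor-upper} give the exact order.

\begin{corollary}\label{cor-sharp}
If $p$ is not an even integer, then $ck^{-2(1-1/s)}\leq\eps_k(L^p)\leq Ck^{-2(1-1/s)}$ for all $k\geq1$.
\end{corollary}

Both proofs use interpolation at the squares together with a few additional nodes. This device comes from the study of approximate degree; see \v{S}palek \cite{Spa}.

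\begin{lemma}\label{lem-nodes}
\begin{enumerate}
\item Let $\A$ be a finite set of positive numbers, and put $w_a=\prod_{b\in\A\setminus\{a\}}\frac b{b-a}$ for $a\in\A$. Then $P(0)=\sum_{a\in\A}w_aP(a)$ for every polynomial $P$ of degree less than $|\A|$.
\item For integers $1\leq j\leq k$, we have $\prod_{1\leq l\leq k,\ l\neq j}\frac{l^2}{|l^2-j^2|}\leq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item is Lagrange's formula. For the second, $\prod_{l\neq j}|l-j|=(j-1)!\,(k-j)!$ and $\prod_{l\neq j}(l+j)=(k+j)!/(2j\cdot j!)$. The product in the statement is therefore $2\binom{2k}{k+j}/\binom{2k}k\leq2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-small}]
We construct two positive measures on $\mathbb Z^m$ with the same $k$-dimensional marginals. The first charges the unit vectors, and the second is carried by the vectors whose coordinates sum to zero.

\emph{The weights.} Let $L\geq4$ be an integer, and apply Lemma \ref{lem-nodes} to
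$$
\A=\{1,2,2L\}\cup\{Lj^2:1\leq j\leq k\}\subset\{1,\dots,m\}.
$$
In this proof $C$ denotes an absolute constant. We have $w_1>0$ and $w_2<0$, and
$$
|w_1|,|w_2|\leq\frac83\prod_{j\geq1}\Big(1-\frac1{2j^2}\Big)^{-1}\leq C.
$$
For $a\geq L$, the nodes $1$ and $2$ contribute to $|w_a|$ the factor $2/((a-1)(a-2))\leq6a^{-2}$. For $a=Lj^2$, the node $2L$ contributes $2/|j^2-2|\leq4j^{-2}$, and the remaining nodes contribute at most $2$ by Lemma \ref{lem-nodes}. For $a=2L$, the remaining nodes contribute $\prod_{j\leq k}j^2/|j^2-2|\leq C$. Thus $|w_{Lj^2}|\leq48L^{-2}j^{-6}$ and $|w_{2L}|\leq CL^{-2}$. As $p<2$, we can fix $L$, depending only on $p$, so that
\begin{equation}\label{contract}
\sum_{a\in\A,\ a\geq L}|w_a|(2a)^p\leq CL^{p-2}\leq\frac12.
\end{equation}

\emph{The transitions.} For $u\in\mathbb Z^m$, write $\Sigma(u)=\sum_iu_i$. For $a\in\{0,\dots,m\}$, let $T_a$ be the Markov kernel on $\mathbb Z^m$ given by
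$$
(T_a\varphi)(u)=\E\,\varphi\big(u-\Sigma(u)\one_A\big),
$$
where $A$ is a uniformly random subset of $\{1,\dots,m\}$ of size $a$, and $\one_A$ is its indicator vector. This transition multiplies $\Sigma(u)$ by $1-a$. In particular $T_1$ sends every point into $\{\Sigma=0\}$, while $T_0$ is the identity. Set $V(u)=1+(\|u\|_p+|\Sigma(u)|)^p$. A transition increases $\|u\|_p$ by at most $a|\Sigma(u)|$, hence
\begin{equation}\label{growth}
T_aV\leq(2a)^pV\qquad\mbox{for }a\geq1.
\end{equation}

Let $B\subset S\subset\{1,\dots,m\}$ with $|S|\leq k$. In terms of falling factorials,
$$
\mathbb P(A\cap S=B)=\frac{(a)_{|B|}\,(m-a)_{|S|-|B|}}{(m)_{|S|}},
$$
which is a polynomial in $a$ of degree at most $k$. So if $\varphi$ depends only on the coordinates in $S$, Lemma \ref{lem-nodes} gives $\varphi=\sum_{a\in\A}w_aT_a\varphi$. Define the positive kernels
$$
R=\sum_{a\geq L,\ w_a>0}w_aT_a,\qquad R'=\sum_{w_a<0}|w_a|T_a.
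$$
Since $w_1>0>w_2$, the last identity reads
\begin{equation}\label{local}
\varphi+R'\varphi=w_1T_1\varphi+R\varphi.
\end{equation}
By (\ref{contract}) and (\ref{growth}), we have $RV\leq V/2$, $R'V\leq CV$ and $w_1T_1V\leq CV$.

\emph{The measures.} Let $\rho_0$ be the counting measure on the unit vectors $e_1,\dots,e_m$. Letting kernels act on measures from the right, set
$$
\rho=\sum_{j\geq0}\rho_0R^j,\qquad\pi=\rho_0+\rho R',\qquad\pi'=w_1\rho T_1.
$$
These measures are positive and invariant under permutations of the coordinates. Since $\int V\,d\rho_0\leq5m$, we have $\int V\,d\rho\leq10m$. The integrals of $V$ against $\pi$ and $\pi'$ are then at most $Cm$. In particular, all these measures are finite. Integrate (\ref{local}) against $\rho$, for bounded $\varphi$, and use $\rho=\rho_0+\rho R$. We get $\int\varphi\,d\pi=\int\varphi\,d\pi'$. Hence $\pi$ and $\pi'$ have the same marginal on any $k$ coordinates.

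Let $z_i$ and $z_i'$ be the $i$-th coordinate function in $L^p(\pi)$ and in $L^p(\pi')$. Both spaces embed isometrically in $\ell^p$. The two families are symmetric and $k$-congruent, and by symmetry
$$
\|z_i'\|^p=\|z_i\|^p\leq\frac1m\int V\,d\pi\leq C.
$$
As $\pi\geq\rho_0$, we have $\|\sum_ia_iz_i\|^p\geq\sum_i|a_i|^p$. As $\pi'$ is carried by $\{\Sigma=0\}$, we have $\sum_iz_i'=0$. Dividing all the vectors by one absolute constant puts them in the unit ball, and (\ref{symmargin}) gives the margins.
\end{proof}

The next proof uses mixtures with matching moments, as is done for the statistical estimation of $L^p$ norms in \cite{LepNemSpo}.

\begin{proof}[Proof of Theorem \ref{thm-large}]
Let $\beta=p/2$ and $d=\lfloor\beta\rfloor$, so that $1\leq d<\beta<d+1$. For $0<\delta\leq1/(4d)$, apply Lemma \ref{lem-nodes} to
$$
\A=\{\delta^2,2\delta^2,\dots,d\delta^2\}\cup\{\delta,\tfrac12\}\cup\{j^2:1\leq j\leq k\}.
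$$
In $|w_\delta|$, each of the $d$ smallest nodes contributes a factor at least $\delta$, and every other factor is at least $1$. Thus $|w_\delta|\geq\delta^d$.

For $a\leq\frac12$, the squares contribute to $|w_a|$ at most $\prod_{j\geq1}(1-\frac1{2j^2})^{-1}$. For $a=j^2$, they contribute at most $2$. For $a=i\delta^2$, each of the other $d+1$ factors is at most $\max(d,2)$. For $a\geq\frac12$, each node $b\leq\frac12$ other than $a$ contributes at most $2b/a$. Therefore
$$
|w_{i\delta^2}|\leq C,\qquad|w_{1/2}|\leq C\delta^{2d+1},\qquad|w_{j^2}|\leq C\delta^{2d+1}j^{-2d-4}.
$$
Since $\sum_aw_a=1$, it follows that $\sum_a|w_a|\leq C$. We also obtain
$$
|w_\delta|\delta^\beta\geq\delta^{d+\beta},\qquad\sum_{a\neq\delta}|w_a|a^\beta\leq C(\delta^{2\beta}+\delta^{2d+1}).
$$
Both $2\beta$ and $2d+1$ exceed $d+\beta$. We fix $\delta$, depending only on $p$ and $\eta$, so that the last sum is at most $(\eta/4)^p\delta^{d+\beta}$.

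Consider the signed measure with mass $-1$ at $0$ and mass $w_a$ at each $a\in\A$. Its positive and negative parts have the same total mass, which lies between $1$ and $C$. Normalize them to probability measures $\pi$ and $\pi'$ on $[0,k^2]$, named so that $\pi$ charges $\delta$. By Lemma \ref{lem-nodes}, they have the same moments up to order $k$. Let $\tau=\pm\sqrt a/k$, where $a$ has law $\pi$ and the sign is uniform and independent of $a$. Define $\tau'$ in the same way from $\pi'$. Then $\tau$ and $\tau'$ take values in $[-1,1]$, have the same moments up to order $k$, and satisfy
$$
\|\tau\|_p\geq c\,\delta^{(d+\beta)/p}/k,\qquad\|\tau'\|_p\leq\tfrac\eta4\|\tau\|_p.
$$

Given $\tau$, let $z_1,\dots,z_m$ be independent random signs with mean $\tau$. Define $z_1',\dots,z_m'$ in the same way from $\tau'$. These are symmetric families of unit vectors in $L^p$ spaces over finite sets, which embed isometrically in $\ell^p$. Given $\tau$, the probability that $k$ of the $z_i$ take prescribed values is a polynomial in $\tau$ of degree $k$. So the two families have the same $k$-dimensional distributions, and they are $k$-congruent.

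By symmetrization and Khintchine's inequality, applied conditionally on $\tau$,
$$
\Big\|\frac1m\sum_{i=1}^mz_i-\tau\Big\|_p\leq Cm^{-1/2},
$$
and likewise for the second family. Choose $m\geq k$ so that this bound is at most $\frac\eta4\|\tau\|_p$. Then (\ref{symmargin}) gives $\gamma\geq\frac34\|\tau\|_p$ and $\gamma'\leq\frac\eta2\|\tau\|_p\leq\eta\gamma$.
\end{proof}

\begin{remark}
For even $p$, we have $\eps_k(L^p)=0$ exactly when $k\geq p$. Indeed, $\|\sum_ia_ix_i\|^p$ is a polynomial in $a$ in which each monomial involves at most $p$ variables; this is the tensor kernel of \cite{SalSuy,SalSuyRos}. Conversely, take $p$ independent uniform signs, and the same signs conditioned to have product $1$. These symmetric families are $(p-1)$-congruent, and the $p$-th moments of their sums differ by $p!$.
\end{remark}

\begin{remark}
In $L^1$, the order needed to approximate the margin of $m$ points within a small constant is $\sqrt m$, up to a constant factor. This is the threshold found for approximate inclusion-exclusion in \cite{LinNis}. The lower bound is Theorem \ref{thm-small}. For the upper bound, repeat the proof of Theorem \ref{thm-kernel} with $\xi=m\lambda_iz_i(\omega)$ and $i$ uniform. Then $(\E\xi^2)^{1/2}\leq\sqrt m\sum_i\lambda_i|z_i(\omega)|$, and the case $p=1$ of Proposition \ref{prop-kappa} gives an error of at most $C\sqrt m/k$.
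\end{remark}

\begin{remark}
The gain over Maurey's rate does not follow from the type of the space, and a renorming can destroy it. Let $1<s\leq2$ and $m=4k$. On $\R^m$, consider the norm
$$
\|a\|'=\inf_{t\in\R}\Big(\|a-t(1,\dots,1)\|_s+\tfrac12m^{1/s}|t|\Big).
$$
It lies between $\frac12\|a\|_s$ and $\|a\|_s$. It equals $\|a\|_s$ when $a$ has at most $k$ nonzero entries, because $k^{1/s}\leq\frac12m^{1/s}$. By (\ref{symmargin}), the unit vectors give margin $m^{1/s-1}$ for $\|\cdot\|_s$ and half of it for $\|\cdot\|'$. Let $X$ be the $\ell^s$-sum, over all $k$, of both spaces. Then $X$ is $2$-isomorphic to $\ell^s$, and $\eps_k(X)\geq\frac12(4k)^{-(1-1/s)}$ for every $k$.
\end{remark}

\section{Metric relations between uncertainty sets}\label{robust}

The uncertain Representer Theorem of \cite{SbiCou} expresses the robust classifier through one realisation of each observation. One might therefore expect the previous rates to carry over to uncertain samples. They do not, and the even exponents lose their special status.

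\begin{theorem}\label{thm-robust}
For every $1\leq p<\infty$ and $k\geq1$,
$$
\tfrac14(4k)^{-(1-1/s)}\leq\er_k(L^p)\leq Ck^{-(1-1/s)}.
$$
The lower bound is given by a separable and a non separable sample. Each has at most $4k+1$ observations, only one of which is uncertain.
\end{theorem}

The upper bound is Maurey's argument \cite{Pis}. The example uses polynomial interpolation over a finite field, as in Shamir's secret sharing scheme \cite{Sha}.

\begin{proof}
For the upper bound we may assume that $k\geq2$. Let $l=\lfloor k/2\rfloor$. Consider two $k$-congruent samples, and fix the isometries $T_S$. Let $\lambda\in\Lambda$, $x_i\in K_i$ and $x=\sum_i\lambda_iy_ix_i$. Draw independently $l$ indices from $I_+$ and $l$ indices from $I_-$, the index $i$ having probability $2\lambda_i$ within its class. Let $N_i$ be the number of times $i$ is drawn, and set
$$
S=\{i:N_i>0\},\qquad W=\frac1{2l}\sum_{i\in S}N_iy_ix_i.
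$$
Then $|S|\leq k$, and $W$ is the average of $l$ independent random vectors in the unit ball, each with mean $x$. Symmetrization and type $s$ give $\E\|W-x\|\leq Cl^{-(1-1/s)}$.

We have $\E N_i=2l\lambda_i$ and $T_Sx_i\in K_i'$ for $i\in S$. As the $K_i'$ are convex, it follows that $\E\,T_SW=\sum_i\lambda_iy_ix_i'$ for some $x_i'\in K_i'$. Therefore
\begin{equation}\label{transfer}
\Big\|\sum_i\lambda_iy_ix_i'\Big\|\leq\E\|T_SW\|=\E\|W\|\leq\Big\|\sum_i\lambda_iy_ix_i\Big\|+Ck^{-(1-1/s)}.
\end{equation}
Minimizing, and then exchanging the two samples, gives the upper bound.

For the lower bound, choose a prime $q$ with $2k\leq q\leq4k$. We work in $\ell^s(\F_q\times\F_q)$, which embeds isometrically in $L^p$, and denote its unit vectors by $e_{t,b}$. For a polynomial $P$ over $\F_q$, let $u_P=\frac1q\sum_{t\in\F_q}e_{t,P(t)}$. Both samples have a single negative observation, with uncertainty set
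$$
K_*=\ch\{u_P:\deg P<k\}.
$$
The positive observations are exact and indexed by $t\in\F_q$. They are $x_t=e_{t,t^k}$ in the first sample and $x_t'=e_{t,0}$ in the second.

Given at most $k$ elements $t$ of $\F_q$, choose $P_0$ of degree less than $k$ with $P_0(t)=t^k$ at each of them. The permutation $e_{t,b}\mapsto e_{t,b-P_0(t)}$ defines a linear isometry that sends $x_t$ to $x_t'$ for these elements. It sends $u_P$ to $u_{P-P_0}$, so it maps $K_*$ onto itself. Hence the samples are $k$-congruent.

The average of the $x_t'$ is $u_0\in K_*$, so $\gamma'=0$. Let $w$ be the sum of the coordinate functionals at the points $(t,t^k)$. Then $\|w\|=q^{1-1/s}$ and $\langle x_t,w\rangle=1$ for all $t$. If $\deg P<k$, the equation $P(t)=t^k$ has at most $k$ solutions, so $\langle u_P,w\rangle\leq k/q\leq\frac12$. Thus the first sample satisfies $\dist(K_+,K_-)\geq\frac12q^{-(1-1/s)}$, and $\gamma\geq\frac14(4k)^{-(1-1/s)}$.
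\end{proof}

\begin{remark}
In this example, the isometries $T_S$ match the realisations in $K_*$ in ways that depend on $S$. This is the only source of the loss. Suppose instead that there are fixed bijections $K_i\to K_i'$ under which every choice of realisations $(x_i)$ is $k$-congruent to its image. Applying the definition of $\eps_k$ to an optimal realisation in (\ref{margin}), for each sample in turn, gives $|\gamma-\gamma'|\leq\eps_k(L^p)$.
\end{remark}

\section{The non separable case}\label{nonsep}

The smaller margin is zero in Theorem \ref{thm-small}, whereas in Theorem \ref{thm-large} it is only an arbitrarily small fraction of the larger one. This difference cannot be removed.

\begin{theorem}\label{thm-sep}
If $p\geq2$, two $3$-congruent families in $L^p$ satisfy the same linear relations. In particular, two $3$-congruent exact samples are either both separable or both non separable. If $1\leq p<2$, both statements are false, and they remain false when $3$ is replaced by any integer $k$.
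\end{theorem}

\begin{proof}
The case $p<2$ is Theorem \ref{thm-small}. Let $p\geq2$. The function $t\mapsto|t|^p$ is of class $C^2$, and differentiation under the integral sign gives
$$
\frac{\partial^2}{\partial a\,\partial b}\|x_l+ax_i+bx_j\|^p\Big|_{a=b=0}=p(p-1)\int|x_l|^{p-2}x_ix_j,
$$
where the weight $|x_l|^{p-2}$ is $1$ if $p=2$. These integrals are thus the same for two $3$-congruent families. If $\sum_ia_ix_i=0$, it follows that $\int|x_l'|^{p-2}(\sum_ia_ix_i')^2=0$ for every $l$. So $\sum_ia_ix_i'$ vanishes almost everywhere on each set $\{x_l'\neq0\}$, and it also vanishes outside their union. The statement on separability follows from (\ref{margin}).
\end{proof}

For non separable data, the dual of the soft margin problem of \cite{BenBre,SbiCou} measures the distance between reduced convex hulls. Given $D\in(0,1]$, this amounts to replacing $\Lambda$ in (\ref{margin}) by
$$
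\Lambda(D)=\{\lambda\in\Lambda:2\lambda_i\leq D,\ i=1,\dots,m\},
$$
which we assume to be nonempty.

\begin{corollary}
The bounds on $\eps_k(L^p)$ and $\er_k(L^p)$ in Corollary \ref{cor-sharp} and Theorem \ref{thm-robust} remain valid when margins are defined with $\Lambda(D)$, with constants independent of $D$.
\end{corollary}

\begin{proof}
Theorem \ref{thm-kernel} and (\ref{transfer}) hold for each fixed $\lambda$, which gives the upper bounds. For the lower bounds, repeat each observation $\lceil1/D\rceil$ times. This preserves $k$-congruence and makes the reduced convex hulls equal to $K_+$ and $K_-$.
\end{proof}

\section{Conclusion}

We have determined how much of the Representer Theorems of \cite{DerLee,SbiCou} survives in $L^p$ when the metric relations are limited to $k$ observations at a time. For exact data and $p$ not even, these relations determine the margin to the accuracy that Maurey's argument gives with about $k^2$ support vectors, and no better. For uncertainty sets, they give only the accuracy of $k$ support vectors. These results concern the information contained in the relations: the polynomial $Q$ of Theorem \ref{thm-kernel} is a sum of $m^k$ terms, and we do not claim that it is convex. It would be interesting to know whether a convex polynomial can attain the same rate, and which other Banach spaces share the quadratic gain.

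\end{document}
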